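\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\sa}{\mathsf a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Resolution Barrier for Single-Point Polynomial\\ Differential Equation Models of Extragradient and Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
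A high-resolution differential equation (HRDE) models an optimizer with step size $\gamma$. It has resolution $r$ if it follows the iterates up to $O(\gamma^{r+1})$ on bounded time intervals. Chavdarova, Jordan and Zampetakis asked for higher-order equations that reproduce the convergence of extragradient (EG) and lookahead (LA) on monotone variational inequalities. We determine how high the resolution of such an equation can be. We consider all zero-stable autonomous systems built, by linear combination and substitution, from finitely many vector variables and from derivatives of the operator at a single point.

Within this class, suppose that convergence is required on unconstrained monotone Lipschitz problems, under a step-size bound that depends only on the Lipschitz constant. Then the highest resolution is \emph{four} for EG, and \emph{three} for LA with $k$ gradient steps and averaging weight $\alpha<1-1/k$. Above these values, for every small step size, the equation has an unbounded trajectory on a smooth strongly convex-concave game that is arbitrarily close to a quadratic one. At these values, we construct equations with last-iterate rate $O(1/\sqrt t)$. For EG, if the step-size bound may depend on $q$ derivatives of the operator and on the initial distance, the highest resolution is $2q+2$.
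\end{abstract}

\noindent\textbf{Keywords:} Variational inequality, high-resolution differential equations, order barrier, last-iterate convergence, backward error analysis.

\section{Introduction}

We study a conflict between two demands on a continuous-time model of a min-max optimizer: it should follow the optimizer accurately, and it should converge when the optimizer does. The underlying problem is the game
\begin{equation}\tag{ZS-G}\label{eq:game}
\min_{\sx\in\R^{d_1}}\max_{\sy\in\R^{d_2}} f(\sx,\sy)
\end{equation}
with a smooth convex-concave payoff. Its operator $V=(\nabla_{\sx}f,-\nabla_{\sy}f)$ is monotone, so the game is an instance of the unconstrained monotone variational inequality
\begin{equation}\tag{MVI}
\text{find } z^\star\in\R^d \text{ such that } V(z^\star)=0 .
\end{equation}

Chavdarova, Jordan and Zampetakis \cite{CJZ} derived \emph{high-resolution differential equations} (HRDEs) for several optimizers by retaining the terms of first order in the step size $\gamma$. For optimistic gradient descent ascent (OGDA), they proved that the HRDE converges on MVIs at the last-iterate rate $O(1/\sqrt t)$. The only smoothness constant in their bound is the Lipschitz constant of $V$. For extragradient (EG) and lookahead (LA), their analysis covers bilinear games. They suggested that a higher resolution is needed in these two cases, and posed the problem of finding higher-order equations that capture the convergence of EG and LA on general MVIs \cite[Appendix D.5]{CJZ}.

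This leads to two questions:
\begin{enumerate}
\item \emph{Can the resolution be raised indefinitely while keeping a convergence guarantee under first-order smoothness?}
\item \emph{If not, what is the limit, and which equation attains it?}
\end{enumerate}

We answer both for zero-stable equations that are built polynomially from $V$ and its derivatives at one point (Definition~\ref{def:hrde}). This class allows any finite number of auxiliary variables and derivatives. It contains the equations in \cite[Table 1]{CJZ} and the truncated modified equations of every order. The limit is four for EG and three for LA.

The obstruction is geometric. The points at which EG or LA queries $V$ lie on several curves, at distance of order $\gamma^2$ from each other. An HRDE observes $V$ along a single curve, and must recover the other values from derivatives across that curve. Beyond a certain accuracy it has to use second derivatives. These can be arbitrarily large for a strongly monotone Lipschitz operator.

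\subsection{Related work}

HRDEs entered optimization through the work of Shi et al.\ \cite{Shi}. Lu \cite{Lu} constructed equations of every resolution for min-max methods, and used those of resolution one to find conditions for linear convergence. They are the truncated modified equations of backward error analysis \cite{HLW}. Wang and Luo \cite{WL} extended this framework to momentum methods. Li and Yang \cite{LY} studied the HRDE of a two-step-size version of EG on bilinear games. The closest work to the problem posed in \cite{CJZ} is that of Sanyal and Chavdarova \cite{SC}. They derived $O(\gamma)$ and $O(\gamma^2)$ equations for LA and analyzed them on bilinear and quadratic games, obtaining the condition $\alpha<1-1/k$ in the bilinear case. We know of no earlier convergence theorem for general MVIs at resolution above one, and of no earlier upper limit on the resolution.

For the discrete EG method, Golowich et al.\ \cite{GPDO} proved the last-iterate rate $O(1/\sqrt n)$ under second-order smoothness, together with a matching lower bound. Gorbunov et al.\ \cite{GLG} and Cai et al.\ \cite{COZ} showed that first-order smoothness suffices. Our barrier therefore concerns the models, and not the optimizer.

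Several of our tools are classical. Barriers between order and stability go back to Dahlquist \cite{Dahl}, who considered discrete approximations of a flow; we approximate in the opposite direction. Triangular test problems are standard in the theory of B-series \cite{HLW}. Our construction borrows the reuse of past evaluations from Popov \cite{Popov}, and the distance estimate from hybrid proximal extragradient methods \cite{SS}. It uses two Lyapunov functions in the manner of \cite{CJZ}. Flows that evaluate $V$ at two points, such as that of Banert and Bo\c t \cite{BB}, lie outside our class.

\subsection{Overview of contributions}

In both statements below, HRDE is meant in the sense of Definition~\ref{def:hrde}.

\begin{inftheorem}[see Theorem~\ref{thm:barrier}]
Every HRDE with resolution five for EG, or four for LA, has an unbounded trajectory at every small step size, on some smooth problem that is $\frac12$-strongly monotone and $\frac52$-Lipschitz.
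\end{inftheorem}

\begin{inftheorem}[see Theorems~\ref{thm:res} and~\ref{thm:conv}]
There are HRDEs with resolution four for EG, and three for LA with $\alpha<1-1/k$, that have last-iterate rate $O(1/\sqrt t)$ on all solvable MVIs with an $L$-Lipschitz $C^1$ operator, provided $\gamma L\le\ell$. Here $\ell$ is fixed in advance. It can be any number below $1$ for EG, and below $2\sin(\pi/k)$ for LA.
\end{inftheorem}

At these two thresholds the discrete methods can already stall. Table~\ref{tab} also lists what happens for EG under stronger smoothness, or with a second evaluation point.

\begin{table}[h]
\centering
\begin{tabular}{lclc}
\toprule
Method & Evaluation points & Step-size bound depends on & Highest resolution\\
\midrule
EG & one & $L$ & $4$\\
LA$k$-GDA, $\alpha<1-1/k$ & one & $L$ & $3$\\
EG & one & $L_1,\dots,L_q$, initial distance & $2q+2$\\
EG & two & $L$ & no limit\\
\bottomrule
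\end{tabular}
\caption{Highest resolution of a convergent model. Here $L_j$ bounds the $j$th derivative of $V$.}
\label{tab}
\end{table}

\noindent\textbf{Outline.} \S\ref{sec:prelim} defines the methods and the class of equations. \S\ref{sec:recipe} shows that simply continuing the expansion of \cite{CJZ} fails already at resolution two. \S\ref{sec:barrier} states the barrier, and \S\ref{sec:construction} gives the equations that attain it. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Norms are Euclidean, also on tuples of vectors. We write $V^{(j)}$ for the $j$th derivative of $V$, and $J=V^{(1)}$. The $C^q$ norm is the supremum of all derivatives of order at most $q$. Scalar matrices act on tuples of vectors through the tuple index; for example, $\sigma^\top u=\sum_i\sigma_iu_i$. The all-ones vector is $\one$. We fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The positive constants $c,C$ may change from line to line.

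An operator is \emph{$\mu$-strongly monotone} if $\ip{V(z)-V(z')}{z-z'}\ge\mu\|z-z'\|^2$ for all $z,z'$. It is \emph{monotone} if this holds with $\mu=0$.

\begin{assumption}[Smoothness of order $q\ge1$]\label{as:smooth}
The operator $V$ is $C^q$, and $L_j=\sup_z\|V^{(j)}(z)\|$ is finite for $1\le j\le q$. We write $L=L_1$.
\end{assumption}

\subsection{Saddle-point optimization methods}

We write both methods in Runge--Kutta form, with $k$ stages and time step $h$:
\begin{equation}\tag{RK}\label{eq:rk}
Z_{n,i}=z_n-h\sum_{j<i}a_{ij}V(Z_{n,j}),\qquad
z_{n+1}=z_n-h\sum_{i=1}^k b_iV(Z_{n,i}).
\end{equation}
Let $\sa=(a_{ij})$, with $a_{ij}=0$ for $j\ge i$. Put $c_i=\sum_ja_{ij}$ and $\theta=\sum_ib_ic_i-\frac12$.

\medskip\noindent\textbf{Extragradient} \cite{Kor}. The update is $z_{n+1}=z_n-\gamma V(z_n-\gamma V(z_n))$. Thus
\[
k=2,\qquad h=\gamma,\qquad a_{21}=1,\qquad b=(0,1)^\top,\qquad \theta=\tfrac12 .
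\]

\noindent\textbf{Lookahead} \cite{LA}. The method LA$k$-GDA takes $k\ge2$ steps $z\mapsto z-\gamma V(z)$ from $z_n$. It then moves $z_n$ a fraction $\alpha\in(0,1)$ of the way to the resulting point. Thus
\[
h=\alpha k\gamma,\qquad a_{ij}=\frac1{\alpha k}\ \ (j<i),\qquad b_i=\frac1k,\qquad \theta=\frac{k-1}{2\alpha k}-\frac12 .
\]
The parameters $k$ and $\alpha$ are fixed throughout. Note that $\theta>0$ exactly when $\alpha<1-1/k$.

\medskip
Set $\ell_\star=1$ for EG and $\ell_\star=2\sin(\pi/k)$ for LA. If $\gamma L\ge\ell_\star$, the method fails on some monotone $L$-Lipschitz problem. Indeed, EG never moves when $V(z)=z/\gamma$, and LA never moves when $V(z)=(1-e^{2\pi\mathrm i/k})z/\gamma$ on $\mathbb C\cong\R^2$.

\subsection{ODE representations}

A lower bound needs a precise class of equations. Fix $m\ge1$ and $\sigma_y,\sigma_z\in\R^m$. A \emph{state} is a tuple $u\in(\R^d)^m$. Its \emph{evaluation point} is $y=\sigma_y^\top u$, and its \emph{output} is $z=\sigma_z^\top u$. \emph{Terms} are defined recursively:
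\begin{itemize}
\item each $u_i$ is a term;
\item a linear combination of terms with constant coefficients is a term;
\item if $j\ge0$ and $T_1,\dots,T_j$ are terms, then $hV^{(j)}(y)[T_1,\dots,T_j]$ is a term.
\end{itemize}

\begin{definition}[HRDE]\label{def:hrde}
An HRDE is a system $h\dot u_i=T_i$, $1\le i\le m$, whose right-hand sides are terms, the same for all $d$, $h$ and $V$. We require it to be \emph{zero-stable} in the following sense. For $V\equiv0$ the system reads $h\dot u=Au$. The matrix $A$ must have the simple eigenvalue $0$, with an eigenvector $p$ such that $\sigma_y^\top p=\sigma_z^\top p=1$. Its other eigenvalues must have negative real part. We call $p\otimes z_0$ the \emph{rest state} at $z_0$.
\end{definition}

For example, the equation $\frac h2\ddot z+\dot z=-V+hJV$ that \cite{CJZ} derives for EG has this form. Take $y=z=u_1$ and
\[
h\dot u_1=u_2,\qquad h\dot u_2=-2u_2-2hV(y)+2hJ(y)[hV(y)] .
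\]
Its rest state is $z(0)=z_0$, $\dot z(0)=0$. The equations of Lu \cite{Lu} for \eqref{eq:rk} have $m=1$ and $A=0$.

\begin{definition}[Resolution]\label{def:res}
An HRDE has \emph{resolution $r$} for a method if the following holds. Let $V$ be any monotone $C^\infty$ operator whose derivatives of each positive order are bounded, and fix $z_0$ and $T>0$. Then, as $h\to0$, the HRDE has solutions on $[0,T]$ with
\[
u(0)=O(1),\qquad \max_{nh\le T}\|z(nh)-z_n\|=O(h^{r+1}).
\]
\end{definition}

The initial state may be chosen in any way, and the constants may depend on the problem. Resolution $r$ implies every lower resolution.

\section{Raising the resolution by Taylor expansion}\label{sec:recipe}

Let $\mathcal U_r(z_n)$ be the Taylor polynomial of degree $r$, in $\gamma$, of $(z_{n+1}-z_n)/\gamma$. With time step $\gamma$, the procedure of \cite[\S3]{CJZ} gives
\begin{equation}\label{eq:recipe}
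\sum_{j=1}^{r+1}\frac{\gamma^{j-1}}{j!}\,\frac{d^jz}{dt^j}=\mathcal U_r(z).
\end{equation}

\begin{proposition}\label{prop:recipe}
Consider \eqref{eq:recipe} for EG or LA$k$-GDA.
\begin{enumerate}
\item[(i)] For every $r\ge2$ and $\gamma>0$, there is a smooth $V:\R\to\R$ with $V(0)=0$ and $\frac12\le V'\le\frac32$ for which $z\equiv1$ is a solution.
\item[(ii)] For every $r\ge4$ and all small $\gamma$, there are exponentially growing solutions for $V(z)=z$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:recipe}. The proposition rules out only one way of writing the equation. We now ask what can be achieved by any HRDE.

\section{The resolution barrier}\label{sec:barrier}

Write points of $\R^4$ as $z=(x_1,x_2,w_1,w_2)$. Let $z_0=(1,1,0,0)$ and $M_\lambda=\operatorname{diag}(1,2,\lambda,\lambda)$.

\begin{theorem}\label{thm:barrier}
Let $q\ge1$ and consider an HRDE with resolution $2q+3$ for EG, or let $q=1$ and consider an HRDE with resolution $4$ for LA$k$-GDA. There are $h_0,\eta_0>0$ such that, for every $h\le h_0$, some $\lambda\in\{1,2\}$ has the following property.

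For every $\varepsilon>0$ and every initial state within $\eta_0$ of the rest state at $z_0$, there is a $C^\infty$ operator $V$ on $\R^4$ such that:
\begin{enumerate}
\item[(i)] $V(z)-M_\lambda z$ has $C^q$ norm at most $\varepsilon$, and vanishes near the origin and wherever $|x_1|\ge\varepsilon$;
\item[(ii)] the solution of the HRDE exists for all $t\ge0$, and $\limsup_{t\to\infty}\|z(t)\|=\infty$.
\end{enumerate}
Moreover, there is a $C^\infty$ payoff $f$ within $\varepsilon$ of $\frac12\sx^\top M_\lambda\sx-\frac12\sy^\top M_\lambda\sy$ in the $C^{q+1}$ norm such that the HRDE for \eqref{eq:game}, started at rest at $(z_0,z_0)/\sqrt2$, has unbounded output.
\end{theorem}

For $\varepsilon\le\frac12$, the operator is $\frac12$-strongly monotone and $\frac52$-Lipschitz. One step of either method is then $z\mapsto z-hV(z)+O(h^2\|z\|)$, uniformly over these instances. So the discrete method converges geometrically for all small $h$, while its model does not even stay bounded.

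The bounds on $L_1,\dots,L_q$ and on the initial distance do not depend on $h$. Hence no step-size restriction in terms of these quantities restores convergence. Since $V$ is linear near $z_0$, the theorem also covers every initialization $p\otimes z_0+O(h)$ that is computed from $V$ near $z_0$.

The proof, in Appendix~\ref{app:barrier}, has two steps. First we find a perturbation of $V$ that vanishes with its first $q$ derivatives on the evaluation curve, yet moves the iterates by more than the permitted error. The HRDE must respond to it. We then amplify this perturbation and confine it to a thin tube around the curve. Its $C^q$ norm becomes small, while the response stays large.

\begin{remark}\label{rem:yz}
If the HRDE evaluates $V$ at its output, so that $\sigma_y=\sigma_z$, the conclusion for EG holds already at resolution $2q+2$; see the proof of Lemma~\ref{lem:kick}. An optimal equation for EG must therefore evaluate $V$ away from its output.
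\end{remark}

\section{Convergent HRDEs of the highest resolution}\label{sec:construction}

For EG, let $q\ge1$ and $r=2q+2$. For LA, let $q=1$ and $r=3$. Define a $k\times k$ matrix function, analytic at $s=0$, by
\begin{equation}\label{eq:H}
H_{ij}(s)=e^{(c_j-c_i)s}\Big(\frac{b_j}{e^s-1}+a_{ij}\Big)-\frac{b_j}{s}.
\end{equation}
Given $\kappa>0$, define constant matrices $B_0,\dots,B_r$ by
\begin{equation}\label{eq:B}
(1+s)H(s)\Big|_{s=\kappa\zeta/(1-\zeta)}=\sum_{j=0}^{r-1}B_j\zeta^j+O(\zeta^r),
\qquad
B_r=\one b^\top\Big(\theta I-\sum_{j=0}^{r-1}B_j\Big).
\end{equation}
The unknowns are $x\in\R^d$ and $\xi_0,\dots,\xi_r\in(\R^d)^k$. Put
\[
Y=\one x-h\sum_{j=0}^rB_j\xi_j,\qquad y=b^\top Y,\qquad z=Y_1,\qquad
F_i=\sum_{j=0}^q\frac1{j!}V^{(j)}(y)[Y_i-y,\dots,Y_i-y].
\]
For $q=1$ this is $F_i=V(y)+J(y)(Y_i-y)$. The equation is
\begin{equation}\tag{RK-HRDE}\label{eq:model}
\begin{aligned}
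\dot x&=-V(y),\\
h\dot\xi_j&=F-\xi_0-\kappa(\xi_1+\dots+\xi_j),\qquad j=0,\dots,r.
\end{aligned}
\end{equation}
The curve $Y_i$ represents the $i$th stage of the method, and the variables $\xi_j$ reproduce the delays between the stages. The parameter $\kappa$ and the matrix $B_r$ do not affect the resolution. They are used to obtain convergence.

\subsection{Resolution}

\begin{theorem}\label{thm:res}
For every $\kappa>0$, \eqref{eq:model} is an HRDE in the state $(x,h\xi)$. It has resolution $2q+2$ for EG, and resolution $3$ for LA$k$-GDA. The initial values $(x(0)-z_0)/h$ and $\xi(0)$ can be taken to be fixed linear combinations of the vectors $V(Z_{n,i})$ with $n\le r$.
\end{theorem}

\subsection{Last-iterate convergence for MVIs}

\begin{theorem}\label{thm:conv}
Consider EG, or LA$k$-GDA with $\alpha<1-1/k$. Fix $\ell\in(0,\ell_\star)$. There are $\kappa,c,C>0$, depending only on the method, $q$ and $\ell$, for which the following holds.

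Let $V$ be monotone, satisfy Assumption~\ref{as:smooth}, and have a zero $z^\star$. Let $R>0$ satisfy $\|x(0)-z^\star\|+h\|\xi(0)\|\le R$, and suppose that
\begin{equation}\label{eq:step}
\gamma\sum_{j=1}^qL_j(CR)^{j-1}\le\ell\qquad(\text{for $q=1$, simply }\gamma L\le\ell).
\end{equation}
Then every solution of \eqref{eq:model} extends to all $t\ge0$, its output converges to a zero of $V$, and
\[
\|V(z(t))\|\le\frac{CR}{\sqrt{h(h+t)}} .
\]
If $V$ is $\mu$-strongly monotone, then also $\|z(t)-z^\star\|\le CRe^{-c\mu t}$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:model}. When $\gamma L\le\ell$, the initialization of Theorem~\ref{thm:res} allows $R=O(\|z_0-z^\star\|)$. At $t=nh$ the residual is then $O(\|z_0-z^\star\|/(\gamma\sqrt n))$, which is the rate of discrete EG \cite{GLG,COZ}.

Theorems~\ref{thm:barrier}--\ref{thm:conv} give the first three rows of Table~\ref{tab}. The last row shows that the restriction to one evaluation point is needed for the barrier.

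\begin{corollary}\label{cor:two}
For EG, take any $r\ge1$ and use $F_i=V(Y_i)$ in \eqref{eq:model}. The resulting two-point system has resolution $r$. It satisfies Theorem~\ref{thm:conv} with $q=1$, with $\kappa,c,C$ depending also on $r$.
\end{corollary}

\section{Discussion}

Higher-order equations of the kind sought in \cite{CJZ} exist. Under first-order smoothness they give last-iterate convergence on MVIs, and geometric convergence on strongly monotone problems. Within Definition~\ref{def:hrde}, however, their resolution stops at four for EG and three for LA. For EG, each further bounded derivative of $V$ adds exactly two. In particular, second-order smoothness allows resolution six and no more.

The barrier uses the polynomial form of the equation and its zero-stability. We make no claim about equations with norms, cutoffs or undamped auxiliary oscillations. We have also not determined the limit for LA when $q\ge2$, or the smallest number of auxiliary variables needed to attain the limits.

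\appendix

\section{Proof of Proposition~\ref{prop:recipe}: Failure of the direct expansion}\label{app:recipe}

(i) In dimension one, $\mathcal U_r(z)$ depends only on $V(z),\dots,V^{(r)}(z)$. The last derivative enters only through
\[
-\frac h\gamma\sum_ib_i\frac{(-c_ihV(z))^r}{r!}\,V^{(r)}(z),
\]
and $\sum_ib_ic_i^r>0$. Take $V(z)=z+K(z-1)^r\chi((z-1)/\rho)$. Then $\mathcal U_r(1)$ is a nonconstant affine function of $K$ that does not depend on $\rho$. Choose $K$ so that it vanishes. Since $V'-1=O(\rho^{r-1})$, a small $\rho$ gives the other properties.

(ii) Put $n=r+1\ge5$. The function $e^{st/\gamma}$ solves \eqref{eq:recipe} when $\sum_{j=1}^ns^j/j!=\gamma\,\mathcal U_r(1)$, and the right-hand side is $O(\gamma)$. It therefore suffices to show that $\sum_{i=0}^{n-1}a_is^{n-1-i}$, with $a_i=n!/(n-i)!$, has a root with positive real part. If it had none, the Routh--Hurwitz criterion and continuity would make all its Hurwitz minors nonnegative. The third minor is
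\[
a_3(a_1a_2-a_3)-a_1(a_1a_4-a_5).
\]
It equals $-600$ for $n=5$, where $a_5=0$, and it equals $2n(5-n)a_3<0$ for $n\ge6$. \qed

\section{Proof of Theorem~\ref{thm:barrier}: The resolution barrier}\label{app:barrier}

In this appendix, $r=2q+3$ for EG, while $q=1$ and $r=4$ for LA.

\subsection{Triangular problems}

For $\lambda\in\{1,2\}$ and a smooth function $\phi$ of $x=(x_1,x_2)$, consider
\begin{equation}\label{eq:tri}
V(x_1,x_2,w)=(x_1,\ 2x_2,\ \lambda w+\phi(x)).
\end{equation}
Let $X_1,X_2,W\in\R^m$ collect the three coordinates of the state, and let $X=(X_1,X_2)$.

\begin{lemma}\label{lem:tri}
There is a matrix polynomial $A(s)$ with $A(0)=A$ such that the HRDE on \eqref{eq:tri} reads
\begin{equation}\label{eq:trisys}
h\dot X_i=A(ih)X_i\quad(i=1,2),\qquad h\dot W=A(\lambda h)W+h\,g[\phi](X),
\end{equation}
where
\[
g[\phi](X)=\sum_{\beta}g_\beta(X,h)\,\partial^\beta\phi(\sigma_y^\top X_1,\sigma_y^\top X_2).
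\]
The sum runs over finitely many multi-indices. Each $g_\beta$ is an $\R^m$-valued polynomial that does not depend on $\phi$ and is homogeneous of degree $\beta_i$ in $X_i$. If there are several coordinates of the same type as $w$, each obeys its own copy of the last equation.
\end{lemma}

\begin{proof}
We show by induction that every term has components $Q(h)^\top X_1$, $Q(2h)^\top X_2$ and $Q(\lambda h)^\top W+hg$. Here $Q$ is a vector polynomial, and $g$ is a scalar sum of the stated form.

This holds for each $u_i$, and it is preserved by linear combinations. For $hV(y)$, take $Q(s)=s\sigma_y$ and $g=\phi$. Applying $hJ(y)$ replaces $Q$ by $sQ$, and $g$ by $\lambda hg+\sum_i\partial_i\phi\,Q(ih)^\top X_i$. For $j\ge2$, the term $hV^{(j)}(y)[T_1,\dots,T_j]$ has $Q=0$, and its $g$ is $\phi^{(j)}$ applied to the $x$-components of $T_1,\dots,T_j$.
\end{proof}

By zero-stability, for small $h$ the matrix $A(\lambda h)$ has a simple real eigenvalue $-h\nu_\lambda$ with $\nu_\lambda=O(1)$. Normalize its right and left eigenvectors by $\sigma_z^\top p_\lambda=l_\lambda^\top p_\lambda=1$. Then $p_\lambda=p+O(h)$, $l_\lambda=O(1)$, and
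\begin{equation}\label{eq:split}
\big\|e^{tA(\lambda h)/h}-e^{-\nu_\lambda t}p_\lambda l_\lambda^\top\big\|\le Ce^{-ct/h}\qquad(t\ge0).
\end{equation}

On the scalar problem $V(z)=\lambda z$, the method satisfies $z_{n+1}=P(\lambda h)z_n$ and $Z_{n,j}=P_j(\lambda h)z_n$ for polynomials $P,P_j$. For both methods,
\[
\log P(s)=-s+\theta s^2+O(s^3),\qquad P_1=1,\qquad P_2(\lambda h)=1-\lambda\gamma .
\]
Let $u$ be any solution of the HRDE that tracks this problem from the point $1$ on $[0,5]$, as in Definition~\ref{def:res}. By \eqref{eq:split},
\[
l_\lambda^\top u(0)\,e^{-\nu_\lambda nh}=P(\lambda h)^n+O(h^{r+1})\qquad(\tfrac12\le nh\le5).
\]
Take logarithms at two grid times, near $1$ and near $2$. This gives $l_\lambda^\top u(0)=1+O(h^{r+1})$, and
\begin{equation}\label{eq:nu}
\nu_\lambda=-\frac{\log P(\lambda h)}h+O(h^{r+1}),\qquad
u(t)=e^{-\nu_\lambda t}p_\lambda+O(h^{r+1})\quad(\tfrac12\le t\le5).
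\end{equation}
In particular, $\nu_\lambda=\lambda-\theta\lambda^2h+O(h^2)$ and $\nu_2/\nu_1=2-2\theta h+O(h^2)$.

\subsection{A perturbation to which the HRDE must respond}

Let $X_i^\circ(t)=e^{-\nu_it}p_i$ for $i=1,2$. The function
\[
N(x)=\log\frac{x_2}{\sigma_y^\top p_2}-\frac{\nu_2}{\nu_1}\log\frac{x_1}{\sigma_y^\top p_1}
\]
vanishes on the evaluation curve of $X^\circ$. Put $U=(e^{-3},e^{-2})\times(0,\infty)$, and fix $\psi\in C_c^\infty(U)$ with $\psi\ge0$ and $\psi(e^{-5/2},e^{-5})>0$. For $\phi\in C_c^\infty(U)$, define the response
\[
\K_\lambda[\phi]=\int_1^4e^{\nu_\lambda t}\,l_\lambda^\top g[\phi](X^\circ(t))\,dt .
\]

\begin{lemma}\label{lem:kick}
For every small $h$, there is $\lambda\in\{1,2\}$ with $\K_\lambda[\psi N^{q+1}]\ne0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: comparison with the method.} Put $n_1=\lceil1/h\rceil$, $n_2=\lceil4/h\rceil$ and $t_i=n_ih$. Run the method on \eqref{eq:tri} from $(1,1,0)$, and let $w_\lambda[\phi]$ be the last coordinate of $z_{n_2}$. We claim that, for each fixed $\phi\in C_c^\infty(U)$,
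\begin{equation}\label{eq:match}
\K_\lambda[\phi]=e^{\nu_\lambda t_2}w_\lambda[\phi]+O(h^{r+1}).
\end{equation}
Both $\K_\lambda$ and $w_\lambda$ are linear in $\phi$. We may thus assume $\|\nabla\phi\|\le1$, which makes \eqref{eq:tri} monotone.

Take a tracking solution on $[0,5]$. By \eqref{eq:split}, $X$, $g[\phi](X)$ and $W$ are $O(1)$. By \eqref{eq:nu}, $X=X^\circ+O(h^{r+1})$ on $[\frac12,5]$. In particular, the forcing $g[\phi](X)$ vanishes on $[\frac12,\frac32]$ and on $[\frac72,5]$. So \eqref{eq:split} shows that $l_\lambda^\top W(t_i)$ equals the output $\sigma_z^\top W(t_i)$ up to $O(e^{-c/h})$.

The stages do not enter $U$ before step $n_1$, so the last coordinate of $z_{n_1}$ is zero. Hence
\[
l_\lambda^\top W(t_1)=O(h^{r+1}),\qquad l_\lambda^\top W(t_2)=w_\lambda[\phi]+O(h^{r+1}).
\]
Integrating $\frac d{dt}(e^{\nu_\lambda t}l_\lambda^\top W)=e^{\nu_\lambda t}l_\lambda^\top g[\phi](X)$ from $t_1$ to $t_2$ proves \eqref{eq:match}.

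The function $\phi_h=\psi N^{q+1}$ depends on $h$. However, it is a linear combination, with bounded coefficients, of the fixed functions $\psi(\log x_1)^i(\log x_2)^j$ with $i+j\le q+1$. Thus \eqref{eq:match} also holds for $\phi_h$.

\textbf{Step 2: the stages lie on different curves.} The $x$-part of $Z_{n,j}$ is
\[
x_{n,j}=\big(P_j(h)P(h)^n,\ P_j(2h)P(2h)^n\big).
\]
Put $\delta_j=N(P_j(h),P_j(2h))$. By \eqref{eq:nu}, $N(x_{n,j})=\delta_j+O(h^{r+1})$ for $n\le n_2$. Moreover,
\[
\delta_2-\delta_1=\log(1-2\gamma)-\frac{\nu_2}{\nu_1}\log(1-\gamma)=-\gamma(\gamma+2\theta h)+O(h^3).
\]
The factor $\gamma+2\theta h$ equals $2\gamma$ for EG and $k(1-\alpha)\gamma$ for LA. Therefore
\begin{equation}\label{eq:gap}
|\delta_1|+|\delta_2|\ge ch^2 .
\end{equation}

\textbf{Step 3: the response of the method.} Let $\hat b^\top=b^\top(I+\lambda h\sa)^{-1}$. The last coordinate of the iterates satisfies $w_{n+1}=P(\lambda h)w_n-h\sum_j\hat b_j\phi_h(x_{n,j})$. Hence
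\[
w_\lambda[\phi_h]=-\sum_j\hat b_jI_{\lambda,j}\,\delta_j^{q+1}+O(h^{r+1}),\qquad
I_{\lambda,j}=h\sum_{n<n_2}P(\lambda h)^{n_2-1-n}\psi(x_{n,j}).
\]
As $h\to0$, each Riemann sum $I_{\lambda,j}$ tends to $I_\lambda=\int_0^4e^{-\lambda(4-t)}\psi(e^{-t},e^{-2t})\,dt>0$.

For LA, we have $\hat b_j\to1/k$ and $q+1=2$, so all summands have the same sign. By \eqref{eq:gap}, $|w_\lambda[\phi_h]|\ge ch^4=ch^r$.

For EG, we have $\hat b=(-\lambda h,1)^\top$, so
\[
-w_\lambda[\phi_h]/I_\lambda=(1+o(1))\,\delta_2^{q+1}-(\lambda+o(1))\,h\delta_1^{q+1}+O(h^{r+1}).
\]
The vectors $(1,-1)$ and $(1,-2)$ are linearly independent. Together with \eqref{eq:gap}, this gives
\[
\max_{\lambda\in\{1,2\}}|w_\lambda[\phi_h]|\ge c\big(|\delta_2|^{q+1}+h|\delta_1|^{q+1}\big)-O(h^{r+1})\ge ch^{2q+3}=ch^r .
\]
In both cases the lemma follows from \eqref{eq:match}.

If $\sigma_y=\sigma_z$, then $\delta_1=N(1,1)=0$ and $|\delta_2|^{q+1}\ge ch^{2q+2}$. The argument for EG then works with $r=2q+2$, as claimed in Remark~\ref{rem:yz}.
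\end{proof}

\subsection{The divergent instance}

From now on, $h$ is small and fixed, and $\lambda$ is given by Lemma~\ref{lem:kick}. The operator will have first two components $(x_1,2x_2)$. So the initial state determines $X(t)$ through \eqref{eq:trisys}. By \eqref{eq:split},
\[
X_i(t)=e^{-\nu_it}\big(p_i+O(\eta_0+h)\big)\quad(t\ge0),\qquad
\omega_i:=l_i^\top X_i(0)=1+O(\eta_0+h).
\]

\textbf{Moving the perturbation to a late time.} For $\tau\ge0$, put
\[
\Sigma_\tau=\operatorname{diag}(\omega_1e^{-\nu_1\tau},\omega_2e^{-\nu_2\tau}),\qquad
X_i^\tau(t)=\frac{X_i(\tau+t)}{\omega_ie^{-\nu_i\tau}},\qquad y_i^\tau=\sigma_y^\top X_i^\tau .
\]
If $h_0$ and $\eta_0$ are small, then among all $t\ge-\tau$, the value $y_1^\tau(t)$ lies in $[e^{-3},e^{-2}]$ only when $1<t<4$. By \eqref{eq:split} and the linear equation for $X$, we have $X^\tau\to X^\circ$ in $C^\infty([1,4])$ as $\tau\to\infty$.

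For large $\tau$, the map $y_1^\tau$ is therefore a diffeomorphism from $[1,4]$ onto an interval containing $[e^{-3},e^{-2}]$. Define $n_\tau$ by $n_\tau(y_1^\tau(t))=N(y^\tau(t))$. Then $n_\tau\to0$ in $C^\infty([e^{-3},e^{-2}])$. For $x\in U$, set
\[
N_\tau(\Sigma_\tau x)=N(x)-n_\tau(x_1),\qquad
\psi_\tau(\Sigma_\tau x)=\psi(x),\qquad \phi_\tau=\psi_\tau N_\tau^{q+1},
\]
and extend $\psi_\tau$ and $\phi_\tau$ by zero. The evaluation curve of $X$ meets the support of $\psi_\tau$ only during $(\tau+1,\tau+4)$, and $N_\tau$ vanishes at those points. The homogeneity in Lemma~\ref{lem:tri} gives
\[
g[\phi_\tau](X(\tau+t))=g[\psi(N-n_\tau)^{q+1}](X^\tau(t)).
\]
Consequently,
\[
\K^\tau:=\int_1^4e^{\nu_\lambda t}\,l_\lambda^\top g[\phi_\tau](X(\tau+t))\,dt\ \longrightarrow\ \K_\lambda[\psi N^{q+1}]\ne0 .
\]

Let $W_\tau$ solve the last equation of \eqref{eq:trisys} with $\phi=\phi_\tau$ and $W_\tau(0)=0$. It vanishes for $t\le\tau+1$. By \eqref{eq:split}, $e^{\nu_\lambda(t-\tau)}W_\tau(t)\to\K^\tau p_\lambda$ as $t\to\infty$. So for each large $\tau$, both $\sigma_y^\top W_\tau(t)$ and $\sigma_z^\top W_\tau(t)$ are nonzero for all sufficiently large $t$.

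\textbf{The trajectory.} Choose $\tau_1$ so large that the above applies, and the support of $\psi_\tau$ lies in $\{0<x_1<\varepsilon\}$, for all $\tau\ge\tau_1$. Then choose $\tau_{j+1}\ge\tau_j+4$ so that $\sigma_y^\top W_{\tau_j}$ and $\sigma_z^\top W_{\tau_j}$ have no zero on $[\tau_{j+1},\infty)$.

The perturbations will act alternately on $w_1$ and $w_2$. Let $\iota(j)\in\{1,2\}$ have the parity of $j$. Starting from the given initial values, define
\[
W^{(i)}(t)=e^{tA(\lambda h)/h}W^{(i)}(0)+\sum_{j:\,\iota(j)=i}K_jW_{\tau_j}(t),\qquad i=1,2 .
\]
On $[\tau_{j+1},\tau_{j+1}+4]$, the function $W^{(\iota(j))}$ involves only $K_1,\dots,K_j$. We can thus choose the numbers $K_j$ successively so that
\begin{equation}\label{eq:large}
|\sigma_y^\top W^{(\iota(j))}|>2(j+1)\quad\text{and}\quad|\sigma_z^\top W^{(\iota(j))}|>2(j+1)
\qquad\text{on }[\tau_{j+1},\tau_{j+1}+4].
\end{equation}

\textbf{The operator.} Put $\Gamma_1=1$, and $\Gamma_j=1-\chi(w_{\iota(j-1)}/j)$ for $j\ge2$. For widths $\rho_j\in(0,1)$, define
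\[
\Phi_j(z)=K_j\,\phi_{\tau_j}(x)\,\chi\big(N_{\tau_j}(x)/\rho_j\big)\,\Gamma_j,\qquad
V(z)=M_\lambda z+\Big(0,\ 0,\ \sum_{j\text{ odd}}\Phi_j(z),\ \sum_{j\text{ even}}\Phi_j(z)\Big).
\]
For $j\ge2$, the function $\Phi_j$ vanishes on the ball of radius $j$. So the sums are locally finite and $V$ is $C^\infty$. The function $\Phi_1$ also vanishes near the origin.

We have $N^{q+1}\chi(N/\rho)=\rho^{q+1}\tilde\chi(N/\rho)$, where $\tilde\chi(s)=s^{q+1}\chi(s)$ has compact support. Hence, for fixed $j$,
\begin{equation}\label{eq:small}
\sup_z\|\Phi_j^{(i)}(z)\|=O(\rho_j^{\,q+1-i})\qquad(0\le i\le q+1).
\end{equation}
Choose $\rho_j$ so that $\|\Phi_j\|_{C^q}\le2^{-j}\varepsilon$. This proves (i).

Now consider the evaluation point of $(X,W^{(1)},W^{(2)})$ at any time $t$. We claim that $\Phi_j=K_j\phi_{\tau_j}$ near this point. If its $x$-part is outside the support of $\psi_{\tau_j}$, both sides vanish nearby. Otherwise $t\in(\tau_j+1,\tau_j+4)$ and $N_{\tau_j}=0$ at the point. Then the factor $\chi(N_{\tau_j}/\rho_j)$ equals $1$ nearby, and so does $\Gamma_j$, by \eqref{eq:large} for $j-1$ when $j\ge2$.

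Only finitely many $j$ matter near the point, since its first coordinate is positive. The HRDE uses only derivatives of $V$ at that point. By Lemma~\ref{lem:tri}, $(X,W^{(1)},W^{(2)})$ is therefore a solution, and it is the only one because $V$ is smooth. Its output is unbounded by \eqref{eq:large}. This proves (ii).

\subsection{Zero-sum games}

Apply the construction to the rest state. Use the orthogonal coordinates $z=(\sx+\sy)/\sqrt2$ and $z'=(\sx-\sy)/\sqrt2$, and write $z'=(x_1',x_2',w_1',w_2')$. Define
\[
f=\ip{z'}{M_\lambda z}+\sum_j\Phi_j(z)\,w'_{\iota(j)}\,\chi\big(w'_{\iota(j)}/\rho_j\big).
\]
The first term equals $\frac12\sx^\top M_\lambda\sx-\frac12\sy^\top M_\lambda\sy$. By \eqref{eq:small}, the $j$th summand has $C^{q+1}$ norm $O(\rho_j)$. After decreasing the widths, the sum has $C^{q+1}$ norm at most $\varepsilon$.

In these coordinates the operator of the game is $(\nabla_{z'}f,\nabla_zf)$. On the subspace $z'=0$ it equals $(V(z),0)$. By induction, on states in this subspace every term agrees with the same term for $V$. So the unbounded solution above also solves the HRDE of the game. \qed

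\section{Analysis of the constructed HRDE}\label{app:model}

Throughout this appendix, $\D=h\,d/dt$. We will use the identity
\begin{equation}\label{eq:mean}
b^\top F=V(y).
\end{equation}
For EG it holds because $y=Y_2$. For $q=1$ it holds because $b^\top(Y-\one y)=0$.

\subsection{Proof of Theorem~\ref{thm:res}: Resolution}

In the state $u=(x,h\xi)$, the system reads $h\dot u=Au+h\mathcal N(u)$ with $\mathcal N=(-V(y),F,\dots,F)$. Its right-hand sides are terms. We have $A=\operatorname{diag}(0,A')$, where $A'$ is triangular with diagonal entries $-1$ and $-\kappa$. Both $y$ and $z$ contain $x$ with coefficient one. So Definition~\ref{def:hrde} is satisfied.

We use a standard fact of backward error analysis; see \cite[Chapter IX]{HLW} or \cite[Theorem 1 and Remark 1]{Lu}. For smooth $V$ there are smooth vector fields $f_1,\dots,f_r$ such that the time-$h$ flow of $-V+hf_1+\dots+h^rf_r$ differs from one step of \eqref{eq:rk} by $O(h^{r+2})$, uniformly on compact sets. Let $\tilde z$ be the trajectory of this field through $z_0$. It is smooth in $(t,h)$ for $t\in[-1,T+1]$ and $h$ near $0$, and $\tilde z(nh)=z_n+O(h^{r+1})$ for $nh\le T$.

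Let $Z_i(\cdot)$ be the map $z_n\mapsto Z_{n,i}$, and put
\[
\tilde Y_i(t)=Z_i(\tilde z(t-c_ih)),\qquad \tilde F_i=V(\tilde Y_i).
\]
Since $Z_i(z)=z-c_ihV(z)+O(h^2)$, we have $\tilde Y_i=\tilde z+O(h^2)$.

\textbf{An approximate solution.} Write $\equiv$ for equality of Taylor expansions in $h$ modulo $h^{r+1}$. Power series in $\D$ are truncated after degree $r$. A time shift by $c_ih$ acts as $e^{c_i\D}$, so \eqref{eq:rk} gives
\[
\dot{\tilde z}\equiv-\sum_jb_j\frac{\D e^{c_j\D}}{e^{\D}-1}\tilde F_j,\qquad
\tilde Y_i\equiv\tilde z+h\frac{e^{-c_i\D}-1}{\D}\dot{\tilde z}-h\sum_ja_{ij}e^{(c_j-c_i)\D}\tilde F_j .
\]
Substitute the first relation into the second. Using \eqref{eq:H}, with $c_1=0$ and $a_{1j}=0$, we obtain
\[
\dot{\tilde z}\equiv-b^\top\tilde F-\D\big(H(\D)\tilde F\big)_1,\qquad
\tilde Y_i\equiv\tilde z-h\big(H(\D)\tilde F\big)_i+h\big(H(\D)\tilde F\big)_1 .
\]
Define
\[
\tilde x=\tilde z+h\big(H(\D)\tilde F\big)_1,\qquad
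\tilde\xi_j=\frac1{1+\D}\Big(\frac{\D}{\kappa+\D}\Big)^j\tilde F .
\]
By \eqref{eq:B}, $\sum_jB_j\tilde\xi_j=H(\D)\tilde F+O(h^r)$. Therefore
\[
\dot{\tilde x}\equiv-b^\top\tilde F,\qquad
\D\tilde\xi_j\equiv\tilde F-\tilde\xi_0-\kappa\sum_{i=1}^j\tilde\xi_i,\qquad
\one\tilde x-h\sum_jB_j\tilde\xi_j\equiv\tilde Y .
\]

Compute $Y$, $y$ and $F$ from the state $\tilde u=(\tilde x,h\tilde\xi)$. Then $Y\equiv\tilde Y$ and $Y_i-y=O(h^2)$, so Taylor's theorem gives $F=\tilde F+O(h^{2q+2})$. In particular, $F=\tilde F+O(h^r)$. We also have $V(y)\equiv b^\top\tilde F$. For EG this follows from $y\equiv\tilde Y_2$. For LA it follows from \eqref{eq:mean} and $2q+2=r+1$. Thus $\tilde u$ satisfies $h\dot u=Au+h\mathcal N(u)$ up to $O(h^{r+2})$ in the $x$-component, and up to $O(h^{r+1})$ in the other components.

\textbf{Stability.} Let $u$ be an exact solution with $u(0)=\tilde u(0)+O(h^{r+1})$. As long as $\|u-\tilde u\|\le1$, variation of constants gives
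\[
\|u(t)-\tilde u(t)\|\le Ch^{r+1}+Ch^r\int_0^te^{-cs/h}\,ds+C\int_0^t\|u(s)-\tilde u(s)\|\,ds .
\]
By Gr\"onwall's inequality, for small $h$ the solution exists on $[0,T]$ and $u-\tilde u=O(h^{r+1})$. Since $\tilde Y_1=\tilde z$, the resolution is $r$.

Finally, $(\tilde x(0)-z_0)/h$ and $\tilde\xi(0)$ are fixed linear combinations of the vectors $\D^j\tilde F_i(0)$ with $j\le r$. We have $\tilde F_i((n+c_i)h)=V(Z_{n,i})+O(h^{r+1})$. Polynomial interpolation at $n=0,\dots,r$ therefore recovers these vectors from the $V(Z_{n,i})$ up to $O(h^{r+1})$, with coefficients that do not depend on $h$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}: Last-iterate convergence for MVIs}

Until $\kappa$ is fixed, all constants are uniform in $\kappa\in(0,1]$. Put $\Pi=I-\one b^\top$. From \eqref{eq:H},
\[
(B_0)_{ij}=H_{ij}(0)=a_{ij}+b_j\big(c_j-c_i-\tfrac12\big),\qquad\text{so}\qquad B_0\one=\theta\one .
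\]
By \eqref{eq:B}, $B_j=O(\kappa)$ for $1\le j<r$. The definition of $B_r$ then gives
\begin{equation}\label{eq:Bprop}
b^\top\sum_{j=0}^rB_j=\theta b^\top,\qquad
B_j=O(1),\quad B_j\one=O(\kappa),\quad \Pi B_j=O(\kappa)\qquad(1\le j\le r).
\end{equation}

\begin{lemma}\label{lem:gain}
If $e\in(\R^d)^k$ and $b^\top e=0$, then $h\|\Pi B_0e\|\le(\gamma/\ell_\star)\|e\|$.
\end{lemma}

\begin{proof}
Since $\Pi\one=0$ and $b^\top e=0$, we have $\Pi B_0e=\Pi\sa e$. For EG this equals $-e$. For LA, the tuple $e'=h\Pi\sa e$ has mean zero and satisfies $e'_{i+1}-e'_i=\gamma e_i$, with indices modulo $k$. On tuples of mean zero, the discrete Fourier transform shows that the smallest singular value of the cyclic difference is $2\sin(\pi/k)$.
\end{proof}

\textbf{Decomposition.} Put $v=V(y)$, $\Delta=Y-\one y$ and $E=F-\one v$. By \eqref{eq:mean}, $b^\top E=0$. We first work on a time interval on which
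\begin{equation}\label{eq:E}
\gamma\|E\|\le\ell\|\Delta\| .
\end{equation}
For $q=1$, this holds at all times.

Split $\xi_j=\one g_j+e_j$, where $g_j=b^\top\xi_j$ and $e_j=\Pi\xi_j$. Define
\[
\eta=v-g_0,\qquad G=(\kappa g_j)_{j=1}^r,\qquad \Theta=(e_0-e_j)_{j=1}^r,\qquad
S^2=\|G\|^2+\|e_0\|^2+\|\Theta\|^2 .
\]
Let $\mathsf T$ be the $r\times r$ matrix with ones on and below the diagonal, and zeros above it. The equations for $\xi$ become
\begin{equation}\label{eq:filters}
\D g_0=\eta,\qquad \D G=\kappa(\one\eta-\mathsf TG),\qquad
\D e_0=E-e_0,\qquad \D\Theta=\kappa\mathsf T(\one e_0-\Theta).
\end{equation}
We have $\Delta=-h\Pi B_0e_0-h\sum_{j\ge1}\Pi B_j\xi_j$. So Lemma~\ref{lem:gain}, \eqref{eq:Bprop} and \eqref{eq:E} give
\begin{equation}\label{eq:Ebound}
\|\Delta\|\le ChS,\qquad
\|E\|\le\frac{\ell}{\ell_\star}\|e_0\|+C\big(\|G\|+\kappa\|e_0\|+\kappa\|\Theta\|\big).
\end{equation}

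By \eqref{eq:Bprop} and $B_0\one=\theta\one$, we have $\sum_{j\ge1}b^\top B_j\one=0$. Hence
\begin{equation}\label{eq:y}
y=x-h(\theta g_0+w),\qquad
w=\sum_{j=1}^r\frac{b^\top B_j\one}{\kappa}\,G_j-\sum_{j=1}^rb^\top B_j\Theta_j .
\end{equation}
The same identity makes $\eta$ cancel in $\D w$. So $\D w$ is $\kappa$ times a linear function of $(G,e_0,\Theta)$ with bounded coefficients. Differentiating once more, and using \eqref{eq:filters} and \eqref{eq:Ebound}, we get
\begin{equation}\label{eq:w}
\|w\|\le CS,\qquad \|\D w\|\le C\kappa S,\qquad \|\D^2w\|\le C\kappa(S+\|\eta\|).
\end{equation}

\begin{lemma}\label{lem:storage}
There are constants $K_1,K_2\ge1$ such that, for all small $\kappa$, the function
\[
\Psi=\frac4\kappa\|\Theta\|^2+K_1\|e_0\|^2+\frac{K_2}\kappa\|G\|^2
\]
satisfies $\Psi\ge S^2$ and $\D\Psi\le K_2\|\eta\|^2-S^2$.
\end{lemma}

\begin{proof}
Note that $\mathsf T+\mathsf T^\top=I+\one\one^\top$. From \eqref{eq:filters}, \eqref{eq:Ebound} and Young's inequality we obtain, for small $\kappa$,
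\begin{align*}
\kappa^{-1}\D\|G\|^2&=2\ip{\one^\top G}{\eta}-\|\one^\top G\|^2-\|G\|^2\le\|\eta\|^2-\|G\|^2,\\
\kappa^{-1}\D\|\Theta\|^2&\le C\|e_0\|^2-\tfrac12\|\Theta\|^2,\\
\D\|e_0\|^2&\le-(1-\ell/\ell_\star)\|e_0\|^2+C\|G\|^2+C\kappa^2\|\Theta\|^2 .
\end{align*}
Take $K_1=(4C+1)/(1-\ell/\ell_\star)$ and $K_2=CK_1+1$, and require $CK_1\kappa^2\le1$.
\end{proof}

\textbf{A Lyapunov function for the residual.} The curves $y$ and $v$ are $C^1$, and monotonicity gives $\ip{\D y}{\D v}\ge0$. By \eqref{eq:filters} and \eqref{eq:y},
\[
\D y=-h(v+\theta\eta+\D w),\qquad \D v=\D\eta+\eta .
\]
Therefore
\[
\D\Big(\tfrac12\|v\|^2+\tfrac\theta2\|\eta\|^2+\ip{\D w}{\eta}\Big)\le-\theta\|\eta\|^2+\ip{\D^2w-\D w}{\eta}.
\]
Define
\[
\LL_2=\tfrac12\|v\|^2+\tfrac\theta2\|\eta\|^2+\ip{\D w}{\eta}+\frac{\theta}{2K_2}\Psi .
\]
By Lemma~\ref{lem:storage} and \eqref{eq:w},
\[
\D\LL_2\le-\frac\theta2\|\eta\|^2-\frac{\theta}{2K_2}S^2+C\kappa(S+\|\eta\|)\|\eta\| .
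\]
Since $\theta>0$, we can fix $\kappa$ so small that the last term here, and the cross term in $\LL_2$, are both absorbed. From now on constants may depend on $\kappa$. We obtain
\begin{equation}\label{eq:L2}
\D\LL_2\le-c(\|\eta\|^2+S^2),\qquad
\LL_2\asymp\|v\|^2+\|\eta\|^2+S^2\asymp\|v\|^2+\|\xi\|^2,
\end{equation}
where $\asymp$ means equality up to constant factors.

\textbf{A Lyapunov function for the distance.} Let $\mu\ge0$ be a monotonicity constant of $V$. By \eqref{eq:y} and \eqref{eq:w},
\begin{align*}
\D\frac{\|x-z^\star\|^2}{2h^2}
&=-\frac1h\ip{y-z^\star}{v}-\ip{\theta v-\theta\eta+w}{v}\\
&\le-\frac\mu h\|y-z^\star\|^2-\frac\theta2\|v\|^2+C(\|\eta\|^2+S^2).
\end{align*}
For a large constant $K_3\ge1$, the function $\LL_1=\|x-z^\star\|^2/(2h^2)+K_3\LL_2$ therefore satisfies
\begin{equation}\label{eq:L1}
\D\LL_1\le-c\LL_2-\frac\mu h\|y-z^\star\|^2 .
\end{equation}
Since $\gamma L\le\ell$, we have $\|v(0)\|\le CR/h$, and so $\LL_1(0)\le CR^2/h^2$.

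\textbf{Validity of \eqref{eq:E} for $q\ge2$.} By \eqref{eq:Ebound} and \eqref{eq:L2}, there is a constant $C'$ such that $\|\Delta\|\le C'R$ at time zero, and for as long as \eqref{eq:E} holds. On the other hand, $\|E\|\le\sum_{j=1}^qL_j\|\Delta\|^j$. If the constant in \eqref{eq:step} is at least $2C'$, then \eqref{eq:E} holds whenever $\|\Delta\|\le2C'R$. By continuity, \eqref{eq:E} holds along the whole solution.

\textbf{Rates.} The vector field is continuous, so solutions exist locally. By \eqref{eq:L1} they are bounded, so they extend to all $t\ge0$. Since $\LL_2$ is nonincreasing, integrating \eqref{eq:L1} gives
\[
(1+ct/h)\,\LL_2(t)\le\LL_1(0)\le CR^2/h^2 .
\]
Also, $\|V(z)\|\le\|v\|+L\|\Delta\|\le C\sqrt{\LL_2}$. This proves the residual bound.

If $\mu>0$, we use $\LL_1\le C(\|y-z^\star\|^2/h^2+\LL_2)$ and $\mu h\le Lh\le C$. Then \eqref{eq:L1} gives $\dot\LL_1\le-c\mu\LL_1$. The geometric bound follows, because $\|z-z^\star\|^2\le Ch^2\LL_1$.

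In all cases $v\to0$ and $\xi\to0$. So any cluster point $\bar z$ of $x(t)$ is a zero of $V$. With $\bar z$ in place of $z^\star$, the function $\LL_1$ is nonincreasing and tends to zero along a sequence of times. Hence $z(t)\to\bar z$. \qed

\subsection{Proof of Corollary~\ref{cor:two}: Two evaluation points}

With $F_i=V(Y_i)$, the approximate solution in the proof of Theorem~\ref{thm:res} satisfies $F\equiv\tilde F$. That proof therefore applies for every $r$. The proof of Theorem~\ref{thm:conv} works for any $r\ge1$, and uses $F$ only through \eqref{eq:mean} and \eqref{eq:E}. Both hold here, because $y=Y_2$ and $\|V(Y_1)-V(y)\|\le L\|Y_1-y\|$. \qed

\end{document}
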